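\documentclass[aps,pre,reprint]{revtex4-1}

\usepackage{amsmath,amssymb,bm}

\newcommand{\vT}{\bm{T}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vj}{\bm{j}}
\newcommand{\vF}{\bm{F}}
\newcommand{\sT}{\sigma_{\mathrm{T}}}
\newcommand{\vsT}{\bm{\sigma}_{\mathrm{T}}}
\newcommand{\vs}{\bm{\sigma}}
\newcommand{\ps}{p^{\mathrm{s}}}
\newcommand{\js}{\bm{j}^{\mathrm{s}}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A short derivation of the thermodynamic bounds on learning a rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A neuron that learns a rule from examples pays a thermodynamic price. Goldt
  and Seifert showed, for a single weight and in the limit of many weights, that
  the information the neuron has about the label of a new input is at most the
  entropy production per weight, even if only the excess heat is counted. Here,
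  we give a shorter derivation of both bounds in the same model: a Gaussian
  teacher, uniformly random binary test inputs, and statistically identical
  weights that start in equilibrium and obey overdamped Langevin dynamics. We
  apply the second law once, to the whole network, and then test the neuron on
  orthogonal inputs, whose true labels are independent fair coins. The argument
  needs no information flows, central limit theorem, self-averaging or maximum
  entropy principle. Its finite-size correction is zero for one weight and for
  every power of two, and tends to zero in large networks uniformly in time and
  in the learning algorithm.
\end{abstract}

\maketitle

\section{Introduction}

An organism profits from experience only if it can apply it to situations it has
not met before. The adjustments that make this possible are physical processes
in a noisy environment, and stochastic
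thermodynamics~\cite{seifert,parrondo} provides the means to compare what they
achieve with what they dissipate.

For neural networks, this comparison was made by Goldt and Seifert. They first
studied a neuron that memorises independent random labels and bounded the
information, summed over the labels, by the entropy production, summed over the
$N$ weights~\cite{gs-labels}. They then turned to a neuron that infers a rule
from a random teacher~\cite{gs-rule}. For $N=1$ and for $N\to\infty$, they found
that the information about the label of a \emph{new} input is bounded by the
cost of a \emph{single} weight, computed with either the total or the excess
heat. Later work has addressed related questions, such as the cost of training
physical networks~\cite{tkachenko} and speed limits on
learning~\cite{kobayashi}, but we are not aware of another derivation of these
two bounds.

The derivation in Ref.~\cite{gs-rule} starts from one second law for each
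weight, resums the information flows between the subsystems, and descends to the
mutual information between one weight and one component of the teacher. It then
has to return from these components to the labels. In large networks, this takes
a central limit theorem for the fields of teacher and student, the
identification of their overlap with an ensemble correlation coefficient, which
rests on self-averaging, and a maximum entropy comparison with a Gaussian
distribution.

In this paper, we show that the detour through single components can be omitted.
Using a Hadamard matrix, we turn one random binary input into $N$ orthogonal
ones, each as random as the first. A Gaussian teacher labels them with $N$
independent fair coins, and the student predicts each of these labels equally
well. Its weights must therefore hold at least $N$ times the information
contained in one prediction, and the second law charges the $N$ weights for it.

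The ingredients have precedents. Adding up the information about independent
labels is the theme of Ref.~\cite{gs-labels}. Madiman, Nayar and
Tkocz~\cite{madiman} combined a Hadamard matrix with the subadditivity of
entropy to prove an inequality of Hao and Jog~\cite{hao} for sign-symmetric
random vectors, in the dimensions where such a matrix exists. Our central step
is a version of their argument for binary labels. Orthogonal test points also
appear in rate-distortion bounds on learning~\cite{nokleby}, and randomly signed
Hadamard matrices in dimension reduction~\cite{ailon}. Our contribution is to
use these tools to reduce generalising a rule to memorising independent labels.

Sections~\ref{sec:model} and~\ref{sec:dynamics} set out the model and all of our
assumptions. In Sec.~\ref{sec:bounds}, we state the bounds and obtain them from
two inequalities, and we conclude in Sec.~\ref{sec:conclusion}. The two
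inequalities are proved in the appendices.

\section{Teacher, student and test inputs}
\label{sec:model}

We use the model of Ref.~\cite{gs-rule}. The teacher $\vT\in\mathbb{R}^N$ has
independent standard normal components, which do not change in time. It assigns
to an input $\vxi\in\{\pm1\}^N$ the true label
\begin{equation}
  \sT=\operatorname{sgn}(\vT\cdot\vxi).
\end{equation}
The student has weights $\vw\in\mathbb{R}^N$ and predicts a label $\sigma=\pm1$
with some probability $p(\sigma|\vw,\vxi)$. We leave this readout arbitrary. It
may be the noise-free $\sigma=\operatorname{sgn}(\vw\cdot\vxi)$, for instance,
or the thermal $p(\sigma|\vw,\vxi)\propto\exp(\sigma\,\vw\cdot\vxi/\sqrt N)$.

To test the student, we draw $\vxi$ uniformly from $\{\pm1\}^N$, independently
of $(\vT,\vw)$. The true label is then a fair coin, and the ability to
generalise is measured by the mutual information
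\begin{equation}
  \label{eq:info}
  I(\sT:\sigma)=\ln2-S(\sT|\sigma),
\end{equation}
where $S$ denotes Shannon entropy. Besides the chain rule, we need three
textbook facts~\cite{cover}. Entropy is subadditive. Conditioning does not
increase it. Finally, $I(A:D)\le I(B:C)$ for a Markov chain
$A\to B\to C\to D$, which is the data processing inequality.

\section{Dynamics}
\label{sec:dynamics}

We write $X$ for the training protocol, that is, the training inputs and the
times at which they are shown. It may be fixed or random. At $t=0$, the weights
are in equilibrium in the potential $k\,\vw\cdot\vw/2$, independent of each
other and of $(\vT,X)$. With temperature and mobility set to unity, they then
follow the Langevin equation
\begin{equation}
  \dot{\vw}=\vF(\vw,t;\vT,X)+\bm{\zeta}(t).
\end{equation}
The Gaussian noise is independent of $(\vT,X)$ and the initial weights, with
$\langle\zeta_n(t)\zeta_m(t')\rangle=2\delta_{nm}\delta(t-t')$. The total force
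$\vF$ consists of $-k\vw$ and a learning force. We never use its form, so online
and batch learning with any algorithm and learning rate are included, as is a
force averaged over rapidly changing samples.

For given teacher and protocol, the density $p\equiv p(\vw,t|\vT,X)$ obeys the
Fokker-Planck equation
\begin{equation}
  \label{eq:fpe}
  \partial_tp=-\nabla\cdot\vj,\qquad \vj=\vF p-\nabla p,
\end{equation}
where $\nabla=(\partial_1,\dots,\partial_N)$ acts on the weights. Statements
about the excess heat presuppose that this equation, with the force frozen at
time $t$, has a steady state $\ps>0$. Its current $\js=\vF\ps-\nabla\ps$
satisfies $\nabla\cdot\js=0$. The $n$th weight dissipates heat and excess heat
at the rates~\cite{seifert,hatano}
\begin{equation}
  \label{eq:heats}
  \dot Q_n=\overline{\int\dd\vw\;j_nF_n},\qquad
  \dot Q_n^{\ex}=\overline{\int\dd\vw\;j_n\,\partial_n\ln\ps},
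\end{equation}
where the overline averages over $(\vT,X)$. An integration by parts turns
$\sum_n\dot Q_n^{\ex}$ into the average of $\int\dd\vw\,(\partial_tp)\ln\ps$,
the form used in Ref.~\cite{gs-rule}. We denote the integrals of these rates
from $0$ to $t$ by $\Delta Q_n$ and $\Delta Q_n^{\ex}$, and the change in the
entropy of the marginal distribution $p(w_n)$ by $\Delta S(w_n)$.

We keep two further assumptions on which the derivation in Ref.~\cite{gs-rule}
relies. First, the dynamics is regular in the usual sense: entropies and heats
are finite, and we may differentiate under the integral and integrate by parts
without boundary terms. Second, the weights are statistically identical, so that
their costs do not depend on $n$. If they are not, all our bounds hold with the
cost of weight $n$ replaced by its mean over $n$.

\section{Two thermodynamic bounds on generalising}
\label{sec:bounds}

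Under the assumptions of Secs.~\ref{sec:model} and~\ref{sec:dynamics}, we show
that for every $N$ and all times $t>0$,
\begin{align}
  \label{eq:bound1}
  I(\sT:\sigma)&\le\Delta S(w_n)+\Delta Q_n+\delta_N,\\
  \label{eq:bound2}
  I(\sT:\sigma)&\le\Delta S(w_n)+\Delta Q_n^{\ex}+\delta_N.
\end{align}
The number $\delta_N$, given in Eq.~\eqref{eq:delta}, depends on $N$ alone and
satisfies
\begin{equation}
  \label{eq:vanish}
  \delta_N=0\ \text{ for }N=1,2,4,8,\dots,\qquad
  \lim_{N\to\infty}\delta_N=0.
\end{equation}

The correction thus disappears in both cases treated by Goldt and Seifert, $N=1$
and the thermodynamic limit. There,~\eqref{eq:bound1} and~\eqref{eq:bound2} are
their two main results, Eqs.~(17) and~(37) of Ref.~\cite{gs-rule}. Dividing by
the costs, where these are positive, gives their efficiency bounds
\begin{align}
  \eta&\equiv\frac{I(\sT:\sigma)}{\Delta S(w_n)+\Delta Q_n}\le1,\\
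  \tilde\eta&\equiv\frac{I(\sT:\sigma)}{\Delta S(w_n)+\Delta Q_n^{\ex}}\le1.
\end{align}

Both bounds follow by estimating one quantity, the mutual information between
the whole teacher and the whole student, from above and from below.
Thermodynamics gives
\begin{equation}
  \label{eq:cost}
  I(\vT:\vw)\le\sum_{n=1}^N\left[\Delta S(w_n)+\Delta Q_n\right],
\end{equation}
and the same with $\Delta Q_n^{\ex}$ in place of $\Delta Q_n$
(Appendix~\ref{app:cost}). Testing the student on orthogonal inputs gives
\begin{equation}
  \label{eq:test}
  I(\sT:\sigma)\le\frac1N\,I(\vT:\vw)+\delta_N,
\end{equation}
however the weights were obtained (Appendix~\ref{app:test}).
Inserting~\eqref{eq:cost} into~\eqref{eq:test} yields~\eqref{eq:bound1}
and~\eqref{eq:bound2}.

\section{Concluding perspectives}
\label{sec:conclusion}

We have derived the bounds of Goldt and Seifert from the second law for the
whole network and elementary properties of entropy. The derivation explains why
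one prediction is compared with the cost of one weight. A Gaussian teacher with
$N$ components supplies $N$ independent labels, so a student that generalises
has in effect memorised as many labels as it has weights. The problems of
Refs.~\cite{gs-labels} and~\cite{gs-rule} are thus governed by the same count.

The two halves of the argument are independent of each other.
Inequality~\eqref{eq:cost} does not involve the rule, while~\eqref{eq:test}
involves neither the dynamics nor the architecture of the student. To treat
other rules, such as teachers with hidden layers, one would therefore only have
to replace~\eqref{eq:test}. It would be interesting to know how many independent
labels such teachers supply.

\appendix

\section*{Appendices}

\noindent Appendices~\ref{app:cost} and~\ref{app:test} complete the proof
of~\eqref{eq:bound1}--\eqref{eq:vanish}. Appendix~\ref{app:exact} is a
supplement that goes beyond the statement of Ref.~\cite{gs-rule} and is not used
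in the proof.

\section{Derivation of inequality~\eqref{eq:cost}}
\label{app:cost}

We first recall the standard proofs of the two forms of the second
law~\cite{seifert,hatano,vandenbroeck}. By Eq.~\eqref{eq:fpe} and an integration
by parts, the entropy $s\equiv-\int\dd\vw\,p\ln p$ for given $(\vT,X)$ changes
at the rate $\dot s=-\int\dd\vw\;\vj\cdot\nabla\ln p$. Since
$\vF-\nabla\ln p=\vj/p$,
\begin{equation}
  \label{eq:law1}
  \dot s+\int\dd\vw\;\vj\cdot\vF=\int\dd\vw\;\frac{|\vj|^2}{p}\ge0.
\end{equation}
For the excess heat, let $r\equiv p/\ps$, so that $\vj=r\js-p\nabla\ln r$. Then
\begin{align}
  \dot s+\int\dd\vw\;\vj\cdot\nabla\ln\ps
  &=-\int\dd\vw\;\vj\cdot\nabla\ln r\nonumber\\
  \label{eq:law2}
  &=\int\dd\vw\;p\,|\nabla\ln r|^2\ge0,
\end{align}
because $\int\dd\vw\;\js\cdot\nabla r=-\int\dd\vw\;r\,\nabla\cdot\js=0$. (If
rapidly changing samples are modelled by additional diffusion,
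$\vj=\vF p-\mathsf{D}\nabla p$ with a positive matrix $\mathsf{D}$, the last
integrand becomes $p\,\nabla\ln r\cdot\mathsf{D}\nabla\ln r$ and remains
non-negative.)

The average of $s$ is $S(\vw|\vT,X)$. At $t=0$, it equals $\sum_nS(w_n(0))$ by
the independence of the initial weights. Averaging~\eqref{eq:law1} and
integrating over time therefore gives
\begin{equation}
  S(\vw|\vT,X)\ge\sum_n\left[S(w_n(0))-\Delta Q_n\right]
\end{equation}
at time $t$. By subadditivity and conditioning,
\begin{align}
  I(\vT:\vw)&=S(\vw)-S(\vw|\vT)\nonumber\\
  &\le\sum_nS(w_n)-S(\vw|\vT,X)\nonumber\\
  &\le\sum_n\left[\Delta S(w_n)+\Delta Q_n\right].
\end{align}
Starting from~\eqref{eq:law2} instead replaces $\Delta Q_n$ by
$\Delta Q_n^{\ex}$.

\section{Derivation of inequality~\eqref{eq:test}}
\label{app:test}

\subsection{Orthogonal inputs}

A Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal rows.
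Examples are $(1)$ and
$\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Kronecker products
of Hadamard matrices are again Hadamard, so every power of two occurs as an
order.

Suppose first that there is a Hadamard matrix $H$ of order $N$. From one test
input $\vxi$, we form the $N$ inputs
\begin{equation}
  \xi^a_n\equiv H_{an}\,\xi_n,\qquad a=1,\dots,N.
\end{equation}
Let $\vsT=(\sT^1,\dots,\sT^N)$ be their true labels and
$\vs=(\sigma^1,\dots,\sigma^N)$ the predictions, made with the same weights and
independent readout noise. We make three observations.
\begin{enumerate}
\item[(i)] Each $\vxi^a$ is uniform on $\{\pm1\}^N$ and independent of
  $(\vT,\vw)$. Hence each pair $(\sT^a,\sigma^a)$ is distributed like
  $(\sT,\sigma)$.
\item[(ii)] For every $\vxi$, we have $\vxi^a\cdot\vxi^b=N\delta_{ab}$. Given
  $\vxi$, the fields $\vT\cdot\vxi^a$ are therefore independent centred
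  Gaussians, and $S(\vsT|\vxi)=N\ln2$.
\item[(iii)] Given $\vxi$, the sequence $\vsT\to\vT\to\vw\to\vs$ is a Markov
  chain, and the distribution of $(\vT,\vw)$ does not depend on $\vxi$.
\end{enumerate}
Using in turn data processing with (iii), then (ii), then subadditivity and
conditioning, and finally (i) with Eq.~\eqref{eq:info}, we find
\begin{align}
  I(\vT:\vw)&\ge I(\vsT:\vs|\vxi)\nonumber\\
  &=N\ln2-S(\vsT|\vs,\vxi)\nonumber\\
  &\ge N\ln2-\sum_{a=1}^NS(\sT^a|\sigma^a)\nonumber\\
  \label{eq:hadamard}
  &=N\,I(\sT:\sigma).
\end{align}
This is~\eqref{eq:test} with $\delta_N=0$. It settles $N=1$. It also settles the
thermodynamic limit whenever the information and the cost converge, since their
limits can then be taken along powers of two. The next step makes even this
convergence unnecessary.

\subsection{Other network sizes}

Let $M\ge N$ be the smallest order of a Hadamard matrix that is at least $N$. We
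extend the teacher to $\vT'\in\mathbb{R}^M$ with fresh standard normal
components, and the test input to $\vxi'\in\{\pm1\}^M$ with fresh random signs,
which the student ignores. Let $\sT'=\operatorname{sgn}(\vT'\cdot\vxi')$. The
dimension of $\vw$ played no role in~\eqref{eq:hadamard}, so
\begin{equation}
  M\,I(\sT':\sigma)\le I(\vT':\vw)=I(\vT:\vw).
\end{equation}
Since $\vT'$ is isotropic, $\sT$ and $\sT'$ differ with probability
$\theta/\pi$, where $\theta=\arccos\sqrt{N/M}$ is the angle between
$(\vxi,\bm{0})$ and $\vxi'$. With $h(q)=-q\ln q-(1-q)\ln(1-q)$, it follows that
\begin{equation}
  \label{eq:delta}
  S(\sT|\sT')\le h\Big(\frac1\pi\arccos\sqrt{N/M}\Big)\equiv\delta_N.
\end{equation}
The chain rule now gives~\eqref{eq:test},
\begin{align}
  I(\sT:\sigma)&\le I(\sT':\sigma)+S(\sT|\sT')\nonumber\\
  &\le I(\vT:\vw)/N+\delta_N.
\end{align}

Finally, $\delta_N\to0$ because $M/N\to1$, a well-known fact (see
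Ref.~\cite{brent} for much stronger ones) with a short proof. There is a
Hadamard matrix of order 12~\cite{hadamard}, and hence one of every order
$2^a12^b$. As $\log_212$ is irrational, for each $\varepsilon>0$ there is a $B$
such that the numbers $b\log_212$ with $0\le b\le B$ meet, modulo 1, every
interval of length $\varepsilon$. For $N\ge12^B$, the interval
$[\log_2N,\log_2N+\varepsilon]$ thus contains a number $a+b\log_212$ with
integers $a,b\ge0$, and so $M\le2^\varepsilon N$. This
proves~\eqref{eq:vanish} and completes the derivation.

\section{Removing the finite-size correction}
\label{app:exact}

If one is willing to quote a deeper result, $\delta_N$ can be dropped for every
$N$. The entropic form of the geometric Brascamp-Lieb
inequality~\cite[Prop.~3.3]{carlen} concerns unit vectors $\bm{u}_i$ and numbers
$c_i\in[0,1]$ for which $\sum_ic_i\bm{u}_i\bm{u}_i^{\top}$ is the identity. It
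states that
\begin{equation}
  S(\bm{Y})\le\sum_ic_i\,S(\bm{u}_i\cdot\bm{Y})
\end{equation}
for every random vector $\bm{Y}$ with finite entropy and second moments. The
$2^N$ vectors $\vxi/\sqrt N$ with $c_i=N/2^N$ meet the condition. We apply the
inequality to $p(\vT|\vw)$, which is admissible for almost every $\vw$ because
$I(\vT:\vw)$ is finite, and average over $\vw$. With
$x\equiv\vT\cdot\vxi/\sqrt N$, the result is $S(\vT|\vw)\le N\,S(x|\vw,\vxi)$.
Since $x$ is standard normal, $S(\vT)=N\,S(x)$. Subtracting and using data
processing gives
\begin{equation}
  I(\vT:\vw)\ge N\,I(x:\vw,\vxi)\ge N\,I(\sT:\sigma).
\end{equation}
Together with~\eqref{eq:cost}, this yields~\eqref{eq:bound1}
and~\eqref{eq:bound2} without $\delta_N$ for networks of any size.

\end{document}
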